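# The Exponent of DPLL on Deceptive and Random $k$-SAT Formulas for Large $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Jia, Moore and Strain hide an assignment $A$ in a random $k$-SAT formula by drawing a clause with $i>0$ true literals with probability proportional to $q^i$. They asked for a proof that DPLL needs exponential time on these formulas. We find the exponent itself, asymptotically for large $k$, for DPLL algorithms that choose variables by any rule, order the two values by a fair coin, and do not learn clauses. For $n$ variables and $rn$ clauses, put $L=(1+q)\,n\,r^{-1/k}$ and define $\tau$ by $\tau^{-1}+\tau^{-q}=1$. If $q\le 1$ is bounded away from $0$ and $(4/q)(1+1/q)^k\le r\le 2^{o(k^2)}$, every such algorithm visits $\tau^{(1+o_k(1))L}$ nodes. The best preset restart schedule reduces this to $2^{(1+o_k(1))L}$. For fixed $q<1$, the optimal exponent, as a function of $r^{1/k}>2$, peaks where the solutions far from $A$ vanish.

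The method also shows that ordinary random $k$-SAT requires almost exhaustive search. For large $k$ and $2^k\ln 2\le r\le k2^k$, its smallest regular resolution refutation has size $2^{n(1-\Theta(\ln k/k))}$, and every resolution refutation has size at least $(3/2-o_k(1))^n$.

## 1. Introduction

A benchmark generator is most useful when we know how hard its instances are. For backtracking search, that means knowing the exponent of the running time. The statement that two families both take time $2^{\Omega(n)}$ does not tell us which is harder, or at which density to generate them.

Jia, Moore and Strain (2005) proposed a generator of satisfiable formulas based on a reweighting of Achlioptas and Peres (2003). Fix an assignment $A$ and a number $0<q\le1$. Give a literal weight $q$ if it is true under $A$, and weight $1$ otherwise. To form a clause, draw $k$ literals independently with probability proportional to weight, and start again if all are false under $A$. A *$q$-hidden* formula of density $r$ consists of $rn$ independent clauses of this kind.

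The formula is *balanced* when $q$ is the positive root $q^*$ of $(1-q)(1+q)^{k-1}=1$. It is *deceptive* when $q<q^*$, since most literals then point away from $A$. A *0-hidden* formula is an ordinary random formula, obtained by taking $q=1$ and rejecting nothing.

Their experiments with zChaff at $k=3$ suggested three things:

1. Balanced formulas are about as hard as 0-hidden ones.
2. Above the density $r_c(q)$ at which the solutions far from $A$ vanish, deceptive formulas are harder than 0-hidden ones, and more so as $q$ falls.
3. The running time peaks at $r_c(q)$.

They left open even a proof of exponential time for simple DPLL algorithms.

Earlier rigorous work does not give the exponents that these comparisons need. Exponential lower bounds for refuting random formulas go back to Chvátal and Szemerédi (1988). Beame et al. (2002), Ben-Sasson and Wigderson (2001) and Ben-Sasson and Galesi (2003) studied how the exponent decays with $r$ for fixed $k$, leaving its constant undetermined. For satisfiable inputs, exponential bounds were proved by Achlioptas, Beame and Molloy (2001) and by Alekhnovich, Hirsch and Itsykson (2005). Cocco and Monasson (2004) computed exponents heuristically for particular splitting rules. A recent preprint (arXiv:2612.38461) counts the partial assignments that survive direct conflict checks in a related random model.

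Lower bounds of the form $2^{(1-\varepsilon_k)n}$ with $\varepsilon_k\to0$ are known for formulas that encode linear systems (Pudlák and Impagliazzo 2000; Beck and Impagliazzo 2013). The best published values we know are $\varepsilon_k=\tilde O(k^{-1/3})$ for tree-like resolution and a smaller power of $1/k$ for regular resolution (Bonacina and Talebanfard 2015; 2016). On the algorithmic side, random $k$-SAT can be solved with $\varepsilon_k=\Omega(\ln k/k)$ (Vyas and Williams 2019). A method that is not based on resolution achieves $\varepsilon_k=\Omega(\ln^2k/k)$ (Lincoln and Yedidia 2020).

In this paper we compute the exponents for large $k$. A *DPLL algorithm* is a depth-first search whose nodes are partial assignments. It backtracks when a clause is falsified, and halts at a complete satisfying assignment. At any other node it either satisfies a unit clause or splits on an unset variable. Its splitting rule may be randomized, may use unlimited computation, and may know $A$ and the whole history. It does not learn clauses or use the pure literal rule.

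We call the algorithm *fair* if, once the variable of a split is chosen, a fresh fair coin decides which value is tried first. This is the "drunk" value rule of Alekhnovich, Hirsch and Itsykson. The running time $T$ is the number of nodes visited.

Define $\tau=\tau(q)\ge2$ and $\gamma(q)$ by
$$\tau^{-1}+\tau^{-q}=1,\qquad \gamma(q)=(1+q)\log_2\tau .$$
Let $q$ be bounded away from $0$, and let $(4/q)(1+1/q)^k\le r\le2^{o(k^2)}$. Theorem 1 and Corollary 2 give the following values, up to a factor $1+o_k(1)$, whatever the splitting rule.

| Formula | Algorithm | $\log_2 T$ |
|---|---|---|
| 0-hidden | any DPLL | $2\,n\,r^{-1/k}$ |
| $q$-hidden | fair DPLL | $\gamma(q)\,n\,r^{-1/k}$ |
| $q$-hidden | fair DPLL, best preset restarts | $(1+q)\,n\,r^{-1/k}$ |

We have $\gamma(1)=2$ and $q^*\to1$ as $k\to\infty$, and $\gamma$ strictly increases as $q$ falls. So the first two observations hold for fair DPLL at large $k$. Restarts reverse the second: they make formulas with fixed $q<1$ exponentially easier than balanced ones. Theorem 4 proves the third observation for the best fair algorithm, on the scale of $r^{1/k}$.

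Near $r=2^k$, the table says that balanced and 0-hidden formulas need almost $2^n$ steps. Theorem 3 shows that the best possible saving there is $\varepsilon_k=\Theta(\ln k/k)$. For 0-hidden formulas this holds for all regular resolution refutations.

The proofs rest on a budget. Setting a variable as in $A$ falsifies a literal of weight $1$, and setting it the other way falsifies one of weight $q$. Until the falsified literals weigh nearly $L=(1+q)nr^{-1/k}$, they contain very few clauses, however they were chosen. We show that few steps can be forced before then. The search tree is therefore essentially the tree of all strings of total cost $L$ over two letters of costs $1$ and $q$, and this tree has about $\tau^L$ nodes.

Throughout, "w.h.p." means with probability tending to $1$ over the formula $F$ as $n\to\infty$, with $k,q,r$ fixed. We omit rounding where it has no effect.

## 2. The expected density of clauses

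Fix $q_0\in(0,1]$ and let $q\in[q_0,1]$. Implicit constants may depend on $q_0$. Put
$$\lambda=r^{1/k},\qquad L=\frac{(1+q)n}{\lambda},\qquad \eta=\frac{\sqrt{\ln r}}{k},$$
so that $\ln\lambda=\eta^2k$. We assume that $r\ge2^k$ and that $\eta\le\eta_0$ for a small constant $\eta_0=\eta_0(q_0)$. Then $L\le n$ and $\eta\ge\sqrt{(\ln2)/k}$, so $k$ is large. Put also
$$\varepsilon=\frac{10\eta}{\sqrt{q_0}},\qquad t=\frac{\varepsilon L}{10},\qquad L^-=(1-2\varepsilon)L,\qquad L^+=(4/q)^{1/k}L .$$
Everything in this section applies to 0-hidden formulas as well, with $q=1$ and $A$ arbitrary.

For a set $S$ of literals, let $w(S)$ be its weight. Let $N(S)$ be the number of clauses of $F$ all of whose literals lie in $S$, and let $S_0$ be the part of $S$ that is false under $A$. A $q$-hidden clause lies in $S$ with probability
$$\frac{w(S)^k-w(S_0)^k}{n^k\big((1+q)^k-1\big)},$$
and a 0-hidden clause does so with probability $(w(S)/2n)^k$. In both models,
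$$n\,\frac{w(S)^k-w(S_0)^k}{L^k}\;\le\;\mathbf E\,N(S)\;\le\;2n\left(\frac{w(S)}{L}\right)^{k}. \tag{1}$$

**Lemma 1.** *W.h.p. every set $S$ with $w(S)\le(1-\varepsilon)L$ has $N(S)\le t$.*

*Proof.* By (1), the binomial variable $N(S)$ has mean $\mu\le2ne^{-\varepsilon k}$. We have $\ln\lambda\le\varepsilon k/10$. Since $\varepsilon\ge8/\sqrt k$, we also have $\ln(20e/\varepsilon)\le\varepsilon k/10$. Hence $e\mu/t\le20e\lambda e^{-\varepsilon k}/\varepsilon\le e^{-\varepsilon k/2}$, and
$$\Pr[N(S)>t]\le(e\mu/t)^t\le e^{-\varepsilon^2kL/20}=\lambda^{-5L/q_0}.$$
Each set in question has at most $L/q_0$ literals. The number of such sets is at most
$$\sum_S\lambda^{L/q_0-|S|}=\lambda^{L/q_0}(1+1/\lambda)^{2n}\le\lambda^{L/q_0}e^{2L}\le\lambda^{4L/q_0},$$
where the sum runs over all sets of literals. A union bound completes the proof. ∎

Call a value *right* if it agrees with $A$, and *wrong* otherwise. For a partial assignment $\rho$, let $\mathrm{Fal}(\rho)$ be the set of literals it falsifies. Its *cost* is $c(\rho)=w(\mathrm{Fal}(\rho))$. If $\rho$ has $a$ right and $b$ wrong values, then $c(\rho)=a+qb$.

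**Lemma 2.** *W.h.p. every partial assignment with cost at least $L^+$ and at least $L/k$ wrong values falsifies a clause.*

*Proof.* Let the assignment have cost $c$ and $b$ wrong values. Since $L/L^+\ge0.9$,
$$c^k-(c-qb)^k\ge(L^+)^k-(L^+-qL/k)^k\ge(L^+)^k\big(1-e^{-0.9q}\big)\ge2L^k .$$
By (1), it falsifies at least $2n$ clauses in expectation. So it falsifies none with probability at most $e^{-2n}$. There are only $3^n$ partial assignments. ∎

Every complete assignment costs at least $qn$. The inequality $qn\ge L^+$ is equivalent to
$$r\ge r^+(q):=(4/q)(1+1/q)^k .$$
At these densities, therefore, every solution has fewer than $L/k$ wrong values.

The *pattern* of a path in the search tree is its string of "right" and "wrong" values. The pattern of a node is that of the path to it from the root. The cost of a pattern counts $1$ for each right value and $q$ for each wrong one. Let $M$ be the number of patterns of length at most $n$ with fewer than $L/k$ wrong values. Then
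$$M\le(n+1)(e\lambda k)^{L/k}=2^{O(\eta L)}. \tag{2}$$

**Lemma 3.** *Suppose the conclusion of Lemma 2 holds and $c(\rho)\le L$. Then any DPLL algorithm visits at most $\tau^{L-c(\rho)}2^{O(\eta L)}$ nodes below $\rho$.*

*Proof.* It suffices to count the nodes that falsify no clause, since every other node is a child of one of these. Each is identified by the pattern of the path to it from $\rho$. By Lemma 2, that pattern has cost less than $B=L^+-c(\rho)$, or has fewer than $L/k$ wrong values.

Over the patterns $\sigma$ of any one length, the numbers $\tau^{-c(\sigma)}$ sum to $1$. So at most $(n+1)\tau^B$ patterns are of the first kind, and at most $M$ are of the second. Finally, $L^+-L=O(L/k)$ and $\tau\le2^{1/q_0}$. ∎

## 3. Unit clauses and other forced steps

In this section we show that few steps of a search can be forced. The argument is deterministic, and $t$ may be any positive integer. We use a standard form of Tarsi's lemma (Aharoni and Linial 1986).

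**Lemma 4.** *Let $G$ be a minimally unsatisfiable set of clauses, and let $V$ be a nonempty set of variables occurring in $G$. Then more than $|V|$ clauses of $G$ contain a variable of $V$. In particular, $G$ has fewer variables than clauses.*

*Proof.* Take a minimal counterexample $V$. By minimality and Hall's theorem, $V$ can be matched perfectly with the clauses that meet it. Use each variable of $V$ to satisfy its matched clause. The other clauses form a proper subset of $G$ that avoids $V$, so they can be satisfied too. This is a contradiction. ∎

Write $\mathrm{Lit}(R)$ for the set of both literals of each variable in $R$. We call a partial assignment $\rho$

- *viable* if every set of at most $t$ clauses of $F$ is satisfied by some extension of $\rho$;
- *sparse* if $N(\mathrm{Fal}(\rho)\cup\mathrm{Lit}(R))\le t$ for every set $R$ of at most $2t$ variables.

A viable assignment falsifies no clause, and any assignment that extends to a solution is viable. A step that sets one variable is *forced* if the opposite value would give an assignment that is not viable. Satisfying a unit clause is one example.

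Part (a) of the next lemma is the usual gap argument of resolution lower bounds, as in Ben-Sasson and Wigderson (2001). Part (b) is what gives sharp exponents.

**Lemma 5.**

*(a) If $\rho$ is viable and sparse, then any $2t$ clauses are satisfiable under $\rho$. Hence every unset variable has a value that keeps $\rho$ viable.*

*(b) Let $\rho_0\subset\rho_1\subset\dots\subset\rho_j$ be viable, each setting one more variable than the last, and let $\rho_{j-1}$ be sparse. Then at most $t$ of the $j$ steps are forced.*

*Proof.* (a) Suppose $J$ is a minimal set of clauses unsatisfiable under $\rho$, with $|J|\le2t$. Let $R$ be the set of its unset variables. By Lemma 4, $|R|<2t$. No clause of $J$ is satisfied by $\rho$, so all of them lie in $\mathrm{Fal}(\rho)\cup\mathrm{Lit}(R)$. Sparseness gives $|J|\le t$, which contradicts viability.

If both values of a variable destroyed viability, the two witnessing sets would together give at most $2t$ clauses unsatisfiable under $\rho$.

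(b) Suppose step $i$ sets $x_i$ and is forced. Let $\rho_i'$ be $\rho_i$ with $x_i$ flipped. Choose a minimal set $J_i$ of at most $t$ clauses unsatisfiable under $\rho'_i$. Let $R_i$ be the set of variables of $J_i$ that are unset in $\rho_{i-1}$. Since $\rho_i$ is viable, $x_i\in R_i$.

The restriction of $J_i$ by $\rho_i'$ is minimally unsatisfiable, and its variables are $R_i\setminus\{x_i\}$. Every clause of $J_i$ lies in $\mathrm{Fal}(\rho_{j-1})\cup\mathrm{Lit}(R_i)$.

Go through the forced steps in order, and let $J$ and $R$ be the unions of the sets $J_i$ and $R_i$ so far. We claim that always
$$|R|\le|J|\le t .$$
Consider the next forced step $i$, and let $V=R_i\setminus R$ be its new variables. These were unset at all earlier steps. So none of them occurs in an earlier $J_h$, or it would belong to $R_h$.

At least $|V|$ clauses of $J_i$ meet $V$. This is immediate if $V\subseteq\{x_i\}$, and otherwise follows from Lemma 4 applied to $V\setminus\{x_i\}$. All these clauses are new, so $|R|\le|J|$ still holds after the step.

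After the step we also have $|J|\le2t$, and hence $|R|\le2t$. All of $J$ lies in $\mathrm{Fal}(\rho_{j-1})\cup\mathrm{Lit}(R)$, so sparseness gives $|J|\le t$. This proves the claim. The variable of every forced step belongs to $R$, so the lemma follows. ∎

## 4. DPLL algorithms

We now determine the distribution of the running time on the exponential scale.

**Theorem 1.** *For each $q_0\in(0,1]$ there are $\eta_0,C>0$ such that the following hold whenever $\eta=\sqrt{\ln r}/k\le\eta_0$.*

*(a) Let $q\in[q_0,1]$ and $r\ge r^+(q)$. W.h.p. a $q$-hidden formula is such that, for every fair DPLL algorithm and every integer $0\le j\le L$,*
$$\Pr\big[T\le\tau^{L-j-C\eta L}\big]\le2^{-j-\eta L},\qquad \Pr\big[T\le\tau^{L-j+C\eta L}\big]\ge2^{-j}.$$
*The probabilities are over the algorithm's random choices. In particular, $|\log_\tau T-L|\le C\eta L$ with probability at least $1-2^{-\eta L}$.*

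*(b) Let $r\ge2^k$ and $L=2nr^{-1/k}$. W.h.p. a 0-hidden formula is such that every DPLL algorithm has $|\log_2T-L|\le C\eta L$.*

Take $t$ as in Section 2, and assume the conclusions of Lemmas 1 and 2. The literals of $2t$ variables weigh at most $4t<\varepsilon L$. Lemma 1 therefore gives:
$$\text{every }\rho\text{ with }c(\rho)\le L^-\text{ is sparse.} \tag{3}$$

An algorithm *refutes* a node if it searches the whole subtree below it and finds no solution. We bound the work this takes by a biased walk, as in the asymmetric Prover–Delayer game of Beyersdorff, Galesi and Lauria (2013).

**Lemma 6.** *Refuting a viable node $\rho$ takes at least $\tau^{(1-3\varepsilon)L-c(\rho)}$ nodes.*

*Proof.* We may assume $c(\rho)\le L^-$. Walk down the subtree from $\rho$ until the cost first exceeds $L^-$. If the current node has two viable children, take the right value with probability $\tau^{-1}$ and the wrong value with probability $\tau^{-q}$. Otherwise take the unique viable child.

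This is always possible. The leaves falsify clauses, so a viable node is not a leaf. By (3) and Lemma 5(a), one value of the next variable is viable, and at a unit step it must be the value the algorithm chose.

By Lemma 5(b), the walk takes at most $t$ forced steps, each of cost at most $1$. So each possible endpoint is reached with probability at most $\tau^{-(L^--c(\rho)-t)}$. The number of endpoints is at least the reciprocal of this, and $L^--t\ge(1-3\varepsilon)L$. ∎

The *output path* of a run is the path from the root to the solution it returns. The next lemma holds for any value of $t$.

**Lemma 7.** *Let $\sigma$ be a pattern. Suppose that every node whose pattern is a proper prefix of $\sigma$ is sparse, and that refuting any viable child of such a node takes at least $T_0$ nodes. Then every fair algorithm satisfies*
$$\Pr[\,T<T_0\text{ and the output path begins with pattern }\sigma\,]\le2^{t-|\sigma|}.$$

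*Proof.* Call a split *critical* if the pattern of its node is a proper prefix of $\sigma$ and both children are viable. Whether a split is critical is decided before its coin is tossed. The coin then agrees with $\sigma$ with conditional probability $1/2$.

Suppose the event in the lemma occurs. All nodes on the output path are viable, so by Lemma 5(b) at least $|\sigma|-t$ of its first $|\sigma|$ steps are critical splits. At each of them the coin agreed with $\sigma$. Otherwise the algorithm would first have refuted the other child, and we would have $T\ge T_0$. So the first $|\sigma|-t$ critical coins all agree with $\sigma$, which has probability at most $2^{t-|\sigma|}$. ∎

By (3) and Lemmas 6 and 7, whenever $h\ge c(\sigma)+1$,
$$\Pr\big[\,T<\tau^{(1-3\varepsilon)L-h}\text{ and the output path begins with pattern }\sigma\,\big]\le2^{t-|\sigma|}. \tag{4}$$
If $h\ge(1-3\varepsilon)L$, this holds because the event is empty.

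*Proof of Theorem 1.* (a) By (2), there is an integer $D=O(\eta L)$ with $M2^{t+\eta L}\le2^D$. Put $h=j+D+1$. We claim that
$$\Pr\big[T<\tau^{(1-3\varepsilon)L-h}\big]\le M2^{t-j-D}\le2^{-j-\eta L}.$$
We may assume $h<L\le n$. Every solution has fewer than $L/k$ wrong values, so the first $j+D$ steps of the output path have one of at most $M$ patterns. Summing (4) over these patterns proves the claim, and with it the first inequality.

With probability at least $2^{-j}$, the first $j$ values set are all right, since a unit step from right values gives a right value. The algorithm is then at a node of cost $j$ that extends to $A$, so it halts below that node. Lemma 3 gives the second inequality.

(b) The upper bound is Lemma 3. The formula is unsatisfiable w.h.p., since $2^n(1-2^{-k})^{rn}\to0$. So the lower bound follows from Lemma 6 once we know that the root is viable.

If it is not, Lemma 4 gives $s\le t$ clauses on at most $s$ variables. The probability of this is at most
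$$\sum_{s=1}^t\binom ns\binom{rn}s\Big(\frac sn\Big)^{ks}\le\sum_{s=1}^t\Big(e^2r\,(s/n)^{k-2}\Big)^s. \tag{5}$$
By dominated convergence, this tends to $0$ whenever $e^2r(t/n)^{k-2}\le1/2$. That holds here, because $r(t/n)^{k-2}=e^{2\eta^2k}(\varepsilon/5)^{k-2}$. ∎

To compare the exponents, write $\tau^L=2^{\gamma(q)n/\lambda}$ and $p=q/(1+q)$. Then $\gamma=\gamma(q)$ solves $2^{-\gamma p}+2^{-\gamma(1-p)}=1$. The left side decreases in $\gamma$. As a function of $p$, it is strictly convex and symmetric about $1/2$. So $\gamma(q)$ strictly increases from $2$ as $q$ decreases from $1$.

### Restarts

A *preset restart schedule* is a sequence of cutoffs $T_1,T_2,\dots$ chosen in advance. Run $i$ starts at the root and is abandoned after $T_i$ nodes. The splitting rule may remember earlier runs.

**Corollary 2.** *In the setting of Theorem 1(a), a fair algorithm with any preset schedule finds a solution within $B$ nodes in total with probability at most $B\,2^{-L+C\eta L+1}$. Conversely, every fair algorithm has a constant cutoff with which its expected total time is $2^{L+O(\eta L)}$.*

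*Proof.* Truncate the schedule so that its cutoffs sum to $B$. Apply the first inequality of Theorem 1(a) with $j=\lfloor L-C\eta L-\log_\tau T_i\rfloor$. Since $\tau\ge2$, run $i$ succeeds with conditional probability at most $2^{-j}\le T_i\,2^{-L+C\eta L+1}$. This bound is trivial if $j<0$. Now sum over $i$.

For the converse, take $j=\lfloor L\rfloor$ in the second inequality. ∎

## 5. Balanced and 0-hidden formulas near density $2^k$

When $q$ is close to $1$ and $r$ is close to $2^k$, Theorem 1 gives $T\ge2^{n(1-O(k^{-1/2}))}$. Here we find the true order of the saving, and go beyond search trees.

The size of a resolution refutation is its number of clauses. A refutation is *regular* if no variable is resolved twice on any path of its derivation graph. A DPLL refutation with $T$ nodes gives a regular refutation of size at most $2T$.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold w.h.p. for all large $k$ and $r\le k2^k$.*

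*(a) Every regular resolution refutation of a 0-hidden formula has size at least $2^{n(1-C\ln k/k)}$.*

*(b) If $1-1/k\le q\le1$ and $r\ge r^+(q)$, then every fair DPLL algorithm on a $q$-hidden formula has $T\ge2^{n(1-C\ln k/k)}$ with probability $1-o(1)$.*

*(c) On the formulas of (b), and on 0-hidden formulas with $r\ge2^k\ln2$, splitting in a fixed order gives $T\le2^{n(1-\ln k/(3k))}$.*

*(d) Every resolution refutation of a 0-hidden formula has size at least $(3/2)^n\,2^{-Cn\ln k/\sqrt k}$.*

Since $1-q^*\sim2^{1-k}$, part (b) covers balanced formulas with $5\cdot2^k\le r\le k2^k$.

### Regular resolution and DPLL

For parts (a) and (b) we change $t$ to $\lceil25n\ln k/k\rceil$, and define viable and sparse with this value. Lemma 1 paid for a union bound over all light sets of literals. We now consider only the sets close to $\mathrm{Fal}(\xi)$, for one complete assignment $\xi$ at a time.

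Call $\xi$ *typical* if $N(S)\le t$ for every set $S$ with
$$|S|\le n-t\qquad\text{and}\qquad|S\setminus\mathrm{Fal}(\xi)|\le8t .$$

**Lemma 8.** *In cases (a) and (b), w.h.p. at least half of all assignments are typical.*

*Proof.* Fix $\xi$. By adding literals of $\mathrm{Fal}(\xi)$, we may assume $|S|=n-t$. Then $S$ is obtained from $\mathrm{Fal}(\xi)$ by adding at most $8t$ literals and deleting at most $9t$. So there are at most $(en/9t)^{18t}\le k^{18t}$ choices of $S$. For each,
$$\mathbf E\,N(S)\le2rn\Big(\frac{n-t}{(1+q)n}\Big)^k\le4kn\,e^{-tk/n}\le4nk^{-24}.$$
Hence $\Pr[N(S)>t]\le(4enk^{-24}/t)^t\le k^{-23t}$, and $\xi$ is atypical with probability at most $k^{-5t}$. Apply Markov's inequality to the fraction of atypical assignments. ∎

**Lemma 9.** *Suppose at least half of all assignments are typical. Let $\rho_0$ be viable and set at most $2t$ variables. Then every regular refutation of $F$ restricted by $\rho_0$ has size at least $2^{n-16t-1}$.*

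*Proof.* Fix a typical $\xi$. We walk backwards through the refutation from the empty clause, keeping a viable assignment $\rho$ that falsifies the current clause. Initially $\rho=\rho_0$.

Suppose the current clause was derived by resolving on $x$. By regularity, $x$ is unset. Give $x$ its value in $\xi$ if that keeps $\rho$ viable, and the other value if not. Then move to the premise that $\rho$ falsifies. Stop when exactly $5t$ variables are unset.

We check by induction that $\rho$ stays sparse, and so by Lemma 5(a) stays viable. If the earlier assignments were sparse, then by Lemma 5(b) at most $t$ steps have been forced. So $\rho$ disagrees with $\xi$ on at most $3t$ variables. For $|R|\le2t$, the set $\mathrm{Fal}(\rho)\cup\mathrm{Lit}(R)$ has at most $(n-5t)+4t$ literals, of which at most $5t$ are outside $\mathrm{Fal}(\xi)$. Since $\xi$ is typical, $\rho$ is sparse. A viable assignment falsifies no initial clause, so the walk continues until we stop it.

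Let $K$ be the final clause and $U$ the set of unset variables. Let $Y$ be the set of variables assigned during the walk that do not occur in $K$. We claim that $|Y|<6t$.

No initial clause used to derive $K$ contains a variable of $Y$, since that variable would be resolved twice on one path. Let $J$ consist of the clauses of $F$ whose restrictions are used to derive $K$ and which are not satisfied by $\rho$. Since $\rho$ falsifies $K$, the set $J$ is unsatisfiable under $\rho$. Viability gives $|J|>t$. On the other hand, every clause of $J$ lies in
$$S=\big(\mathrm{Fal}(\rho)\setminus\mathrm{Lit}(Y)\big)\cup\mathrm{Lit}(U).$$
This set has $n+5t-|Y|$ literals, of which at most $8t$ are outside $\mathrm{Fal}(\xi)$. If $|Y|\ge6t$, typicality would give $|J|\le t$. This proves the claim, and so $K$ has at least $n-13t$ literals.

We finish with a counting argument in the spirit of Paturi, Pudlák and Zane (1999). Let $\hat\xi$ be $\xi$ overwritten by the final $\rho$. It falsifies $K$. Moreover, $\hat\xi$ determines the walk, and hence which steps were forced. It differs from $\xi$ only at those steps and on the variables of $\rho_0$. So the map $\xi\mapsto\hat\xi$ is at most $2^{3t}$-to-one.

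Therefore at least $2^{n-1-3t}$ assignments falsify a clause of the refutation that has at least $n-13t$ literals. Each such clause is falsified by at most $2^{13t}$ assignments. ∎

*Proof of Theorem 3(a)–(c).* (a) For the new $t$ we still have $e^2r(t/n)^{k-2}\le1/2$. By (5), the empty assignment is viable w.h.p. Apply Lemmas 8 and 9.

(b) If $\rho$ sets at most $2t$ variables and $|R|\le2t$, then $\mathrm{Fal}(\rho)\cup\mathrm{Lit}(R)$ has at most $6t$ literals. A typical assignment exists, so every such $\rho$ is sparse. By Lemma 9, we may apply Lemma 7 to any pattern of length $2t$, with $T_0=2^{n-16t-2}$.

By Lemma 2, every solution has fewer than $n/k$ wrong values. So the output path begins with one of at most $(ek)^{n/k}\le2^{t/2}$ patterns of length $2t$. Hence $\Pr[T<T_0]\le2^{t/2}\,2^{-t}$.

(c) Consider an assignment to the first $d$ variables. In the 0-hidden case it falsifies at least $(\ln2)\,n(d/n)^k$ clauses in expectation.

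In the $q$-hidden case, set aside the $2^{O(n\ln k/k)}$ nodes with fewer than $n/k$ wrong values. Any other node has cost $c\ge qd$ and $b\ge n/k$ wrong values, so $c^k-(c-qb)^k\ge(q/2)(qd)^k$. By (1) and $r\ge r^+(q)$, it falsifies at least $2n(d/n)^k$ clauses in expectation.

In both cases, the expected number of remaining nodes at depth $d$ that falsify no clause is at most $2^{d-n(d/n)^k}$. If $d\ge n(1-\ln k/(2k))$, then $(d/n)^k\ge k^{-2/3}$. So for every $d$ this expectation is at most $2^{n(1-\ln k/(2k))}$. Sum over $d$ and apply Markov's inequality. ∎

### General resolution

The constant $3/2$ comes from the random restriction that Beck and Impagliazzo (2013) used for their formulas.

*Proof of Theorem 3(d).* Adding clauses can only shorten the smallest refutation, so take $r=k2^k$. Return to the values of $t$ and $L^-$ in Section 2. Then $D:=t+n-L^-=O(n/\sqrt k)$, and the cost of an assignment is the number of variables it sets.

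Fix a refutation. Let $\pi$ make each variable true, false or unset, independently with probability $1/3$ each. With probability at least $1/2$, it sets at most $L^-$ variables. In that case, assign those variables one at a time, following $\pi$ unless this destroys viability. By (3), (5) and Lemma 5, we get a viable $\rho$ that sets the same variables as $\pi$ and differs from it in at most $t$ places.

For a clause $K$, let $\mu(K)$ be the least number of clauses of $F$ that, together with $\rho$, imply $K$. Initial clauses have $\mu\le1$, the empty clause has $\mu>t$, and $\mu$ is subadditive under resolution. So some clause $K$ of the refutation has $t<\mu(K)\le2t$.

Since $\mu(K)>0$, there is a smallest extension $\rho'$ of $\rho$ that falsifies $K$. It is viable, yet some set of at most $2t$ clauses is unsatisfiable under it. By Lemma 5(a) it is not sparse, so by (3) it sets more than $L^-$ variables.

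Call a variable *exceptional* for $K$ if its literal in $K$ is true under $\pi$, or if it is absent from $K$ and unset in $\pi$. We have shown that, with probability at least $1/2$, some non-tautological clause of the refutation has at most $D$ exceptional variables.

For any fixed non-tautological clause, the variables are exceptional independently with probability $1/3$. So it has at most $D$ of them with probability at most
$$(2/3)^n\sum_{i\le D}\binom ni=(2/3)^n\,2^{O(n\ln k/\sqrt k)}.$$
A union bound over the clauses of the refutation gives the result. ∎

## 6. The threshold density

We now fix $q<1$ and vary the density $r=\lambda^k$. For $\lambda>2$, define
$$E(\lambda)=\frac{\gamma(q)}{\lambda}\,\min\left\{\frac{q(\lambda-2)}{1-q},\;1\right\}.$$
This function strictly increases up to $\lambda=1+1/q$ and strictly decreases afterwards.

**Theorem 4.** *Fix $q\in(0,1)$ and $\lambda>2$, and let $r=\lambda^k$. For all large $k$, w.h.p. a $q$-hidden formula has the following properties. The implicit constants depend on $q$ and $\lambda$.*

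*(a) If $\lambda<1+1/q$, some solution agrees with $A$ on only $O(n/\sqrt k)$ variables. If $\lambda>1+1/q$, every solution is within Hamming distance $n/k$ of $A$.*

*(b) Every fair DPLL algorithm has $\log_2T\ge\big(E(\lambda)-O(k^{-1/5})\big)n$ with probability $1-o(1)$.*

*(c) Some fair DPLL algorithm, whose splitting rule need not be efficient, has $\log_2T\le\big(E(\lambda)+O(k^{-1/2})\big)n$ with probability $1-o(1)$.*

*Proof.* We use the parameters of Section 2, so $\eta$, $\varepsilon$ and $t/n$ are all $O(k^{-1/2})$. If $\lambda>1+1/q$, then $r\ge r^+(q)$ for large $k$, and all three parts follow from Lemma 2 and Theorem 1.

So let $\lambda\le1+1/q$, and define $\alpha\in[0,1/2)$ by
$$L=qn+(1-q)\alpha n .$$
The right side is the cost of a complete assignment with $\alpha n$ right values. A direct calculation gives
$$\big(L-(1+q)\alpha n\big)\log_2\tau=E(\lambda)\,n. \tag{6}$$

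(a) Put $a_0=\lfloor(L^--qn)/(1-q)\rfloor-t=\alpha n-O(n/\sqrt k)$. We claim that every viable node with at most $a_0$ right values extends to a solution with at most $t$ further right values.

Set the remaining variables one at a time, choosing the wrong value whenever it is viable. Any node with at most $a_0+t$ right values has cost at most $L^-$, so it is sparse. By induction and Lemma 5, the assignment stays viable and at most $t$ right values are forced. A complete viable assignment is a solution, which proves the claim.

The root is viable because $A$ is a solution. If $\lambda<1+1/q$, then $a_0\ge0$ for large $k$, and the claim applied to the root gives (a).

(b) Put $\zeta=k^{-1/5}$ and $h=(1+q)\alpha n+2\zeta n$. By Lemma 2, each solution either has fewer than $L/k$ wrong values or has at most $\alpha n+O(n/k)$ right values.

For solutions of the first kind, consider the first $\zeta n$ steps of the output path. They have one of at most $M$ patterns, each of cost at most $h-1$.

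For solutions of the second kind, consider the first $j=(2\alpha+\zeta)n\le n$ steps. Their pattern has cost at most $qj+(1-q)\alpha n+O(n/k)\le h-1$. It contains at most $j/2-\zeta n/3$ right values. By Hoeffding's inequality, there are at most $2^je^{-2\zeta^2n/9}$ such patterns.

Summing (4) over both families of patterns gives
$$\Pr\big[T<\tau^{(1-3\varepsilon)L-h}\big]\le M2^{t-\zeta n}+2^te^{-2\zeta^2n/9}=o(1),$$
because $t$ and $\log M$ are $O(nk^{-1/2})$, while $\zeta^2=k^{-2/5}$. Now apply (6).

(c) If $a_0<0$, then $\alpha=O(k^{-1/2})$, and Lemma 3 at the root suffices. Otherwise use the following rule. At a viable node, split on any unset variable. On moving to a node that is not viable, choose a minimal set of at most $t$ clauses unsatisfiable under it, and split only on their variables until that node is refuted. By Lemma 4, this takes at most $2^t$ nodes.

Consider a viable node with fewer than $a_0$ right values. It is sparse, so it has a viable child. By the claim in (a), every viable child extends to a solution. The algorithm therefore wastes at most $2^t$ nodes, moves to a viable child, and never returns. This continues until it halts or reaches a viable node $\rho$ with exactly $a_0$ right values.

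At most $t$ steps on the way to $\rho$ are forced, and all the others follow fair coins. With probability $1-o(1)$, the numbers of right and wrong outcomes among these coins never differ by more than $n^{2/3}$. Then $\rho$ has at least $a_0-t-n^{2/3}$ wrong values, so
$$c(\rho)\ge(1+q)\alpha n-O(n/\sqrt k).$$
The algorithm halts below $\rho$. Lemma 3 and (6) bound the remaining work as required. ∎

## 7. Conclusions

For large $k$ and $r^+(q)\le r\le2^{o(k^2)}$, the leading term of the exponent of fair DPLL on $q$-hidden formulas does not depend on the splitting rule. Deception makes wrong values cheap, so more of them fit before a contradiction appears, and the search tree grows. It also shortens the run of correct guesses that leads to $A$, which is why restarts turn deception into a weakness. Balanced formulas avoid this weakness, and near density $2^k$ they force fair DPLL to search almost exhaustively.

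These theorems concern large $k$ and the stated classes of algorithms. They do not cover $k=3$, or solvers for satisfiable formulas that use literal counts to choose which value to try first. Three questions remain open:

1. Determine the constant in the saving $\Theta(\ln k/k)$ of Theorem 3.
2. Close the gap between $(3/2)^n$ and $2^n$ for general resolution on random formulas, and find the exponent of clause-learning solvers on $q$-hidden ones.
3. Locate the peak in Theorem 4 on the scale of $r$ rather than $r^{1/k}$, and decide whether it still coincides with $r_c(q)$.
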